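# Three ways to quantify direct correlations: a classification at bounded odds ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many measures have been proposed for the correlation between $X$ and $Y$ that remains once $Z$ is accounted for. We ask how many essentially different ones can exist. We consider all measures on strictly positive finite distributions that vanish exactly under conditional independence, take arbitrarily small positive values, and obey five semigraphoid rules approximately, with any loss that does not depend on the alphabets. No formula, symmetry or continuity is assumed. We prove that there are exactly three types. While the conditional $X$–$Y$ odds ratios stay bounded, each such measure tends to zero precisely when one fixed prototype does: the regularized conditional mutual information, the regularized causal effect in the worst stratum, or the largest log odds ratio. In particular, every such measure that discounts rare strata also underestimates direct correlation when $Z$ predicts $X$ well. At bounded odds ratios we also determine all the inference rules about a fixed response that each measure preserves. None preserves both intersection and Studený's cyclic rule.

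## I. Introduction

To decide whether two variables are directly linked, one computes a measure of direct correlation and discards the link if the value is small. Different measures discard different links. Suppose that gene $Z$ tightly controls gene $X$, and that $X$ acts on $Y$. The conditional mutual information (CMI) of $X$ and $Y$ given $Z$ is then nearly zero, although the action of $X$ on $Y$ is strong. This is the *underestimation problem* [2,3].

The part mutual information (PMI) [3] and the independent conditional mutual information (ICMI) were designed to correct it. Wu and Wu [1] arranged the available measures in two families, one based on removing the direct correlation and one on do-calculus. They regularized both with the Jensen–Shannon (JS) divergence, and left the choice among the measures to the user. One would like to know whether further families exist, and whether some undiscovered measure combines the merits of the known ones.

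To ask this about *all* measures we need a minimal requirement. Exact conditional independence obeys the semigraphoid rules [4,5], which underlie reasoning with networks. We require only that "nearly zero" obey them too. Kenig and Suciu [7] and Kenig [8] studied such approximate implications for the CMI, and Ref. [8] shows that the additional rule of intersection fails for it. Here the measure itself is the unknown. Earlier axiomatic work includes Edwards' characterization of the odds ratio [9] and the postulates for causal strength of Ref. [2]. The characterization of differential privacy in Ref. [10] is similar in spirit, with different axioms.

We show that at bounded odds ratios the rules leave exactly three possibilities (Theorem 1). Two correspond to the families of Ref. [1], and the third is the odds ratio. There is nothing in between, so the compromise sought with PMI and ICMI cannot respect the rules (Corollary 1). We then find, for a fixed response and bounded odds ratios, exactly which inferences each measure supports (Theorem 2). Examples are in Sec. V and proofs in the Appendix.

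## II. Direct correlation

### A. Rules for a measure

A *triple* $T=(X\to Y|Z)$ is a strictly positive distribution $p(x,y,z)$ on a product of three finite sets. We call $X$ the source, $Y$ the response, and a value of $Z$ a stratum. The arrow only marks these roles. We write $XW$ for the pair $(X,W)$ and omit a constant $Z$.

A *measure* assigns to each triple a number $\mathcal C(T)\ge0$ that is unchanged by renaming the values of any of the three variables. We call it *admissible* if it has the following properties.

(A1) $\mathcal C(T)=0$ if and only if $X\perp Y|Z$.

(A2) $\mathcal C$ takes arbitrarily small positive values, so it is more than a yes-or-no test.

(A3) There is a nondecreasing $\omega:[0,\infty]\to[0,\infty]$, with $\omega(t)\to0$ as $t\to0$, such that every strictly positive $p(x,y,z,w)$ satisfies

$$
\begin{aligned}
\mathcal C(X\to Y|Z)&\le\omega\big(\mathcal C(XW\to Y|Z)\big), &&\text{(R1)}\\
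\mathcal C(X\to Y|ZW)&\le\omega\big(\mathcal C(XW\to Y|Z)\big), &&\text{(R2)}\\
\mathcal C(XW\to Y|Z)&\le\omega\big(\mathcal C(W\to Y|Z)+\mathcal C(X\to Y|ZW)\big), &&\text{(R3)}\\
\mathcal C(X\to Y|Z)&\le\omega\big(\mathcal C(X\to YW|Z)\big), &&\text{(R4)}\\
\mathcal C(X\to YW|Z)&\le\omega\big(\mathcal C(X\to W|Z)+\mathcal C(X\to Y|ZW)\big). &&\text{(R5)}
\end{aligned}
$$

Rules (R1)–(R3) are decomposition, weak union and contraction for the source. Rules (R4) and (R5) are decomposition and contraction for the response. We do not demand weak union for the response, since conditioning on part of an outcome can inflate an effect. Condition (A3) says precisely that each conclusion tends to zero along any sequence on which its premises do.

Two measures are *equivalent* if they tend to zero along the same sequences of triples. The alphabets may vary along a sequence. Admissibility is preserved by equivalence, so the axioms cannot distinguish equivalent measures.

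### B. Three strategies

The first strategy removes the direct correlation. Its prototype is the regularized CMI of Ref. [1],

$$\hat{\mathcal C}_{rcmi}=\sqrt{D_{JS}\big(p(x,y,z)\,\|\,p(x|z)p(y|z)p(z)\big)}.$$

The second changes $X$ and watches $Y$. In the regularized average causal effect of Ref. [1], effects in different strata can cancel, which violates (A1). We therefore use its stratified version,

$$\hat{\mathcal C}_{srace}=\max_{z,x,x'}\sqrt{D_{JS}\big(p(\cdot|x,z)\,\|\,p(\cdot|x',z)\big)}.$$

The third compares odds:

$$\Delta=\max_{z,x,x',y,y'}\ln\frac{p(y|x,z)\,p(y'|x',z)}{p(y'|x,z)\,p(y|x',z)}.$$

For calculations, put $r(x,y,z)=p(y|x,z)/p(y|z)-1$ and

$$\beta=\sum_{x,y,z}p(x,z)p(y|z)|r|,\qquad \phi=\max_{x,z}\sum_y p(y|z)|r|,\qquad \psi=\max_{x,y,z}|r|.$$

Up to normalization, these are conditional versions of three classical mixing coefficients [11], and $\beta\le\phi\le\psi$. They are equivalent to $\hat{\mathcal C}_{rcmi}$, $\hat{\mathcal C}_{srace}$ and $\Delta$ respectively, and all are admissible (Appendix A).

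## III. Classification of the measures

A sequence of triples has *bounded odds* if $\sup_n\Delta(T_n)<\infty$. This limits only the direct $X$–$Y$ interaction. Alphabets may grow, cells may become arbitrarily rare, and $Z$ may be arbitrarily strongly associated with $X$ and $Y$. Equivalence *at bounded odds* means equivalence along all such sequences.

**Theorem 1 (three types).** *Let $\mathcal C$ be admissible. Along every sequence of triples,*

$$\Delta\to0\ \Longrightarrow\ \mathcal C\to0\ \Longrightarrow\ \hat{\mathcal C}_{rcmi}\to0. \tag{1}$$

*Moreover, exactly one of the following holds.*

- ***Type I.*** *$\mathcal C$ is equivalent to $\hat{\mathcal C}_{rcmi}$ at bounded odds.*
- ***Type II.*** *$\mathcal C$ is equivalent to $\hat{\mathcal C}_{srace}$ at bounded odds, and $\mathcal C\to0$ implies $\hat{\mathcal C}_{srace}\to0$ along every sequence.*
- ***Type III.*** *$\mathcal C$ is equivalent to $\Delta$, without restriction.*

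*All three types occur. A measure that is symmetric in $X$ and $Y$ is of type I or III.*

The type can be read off from three bits. Let $A,B\in\{\pm1\}$ and $E\in\{0,1\}$ have the distribution

$$p(a,b,e)=p(e)\,\frac{1+\rho\,eab}{4},\qquad p(E=1)=\delta, \tag{2}$$

with $0<\delta,\rho<1$. Define

$$R(\delta,\rho)=(A\to B|E),\qquad H(\delta,\rho)=(A\to BE).$$

In $R$ the dependence is confined to a rare stratum, and in $H$ to a rare outcome. Fix $\rho=1/2$ and let $\delta\to0$. A measure of type I tends to zero on both families, one of type II only on $H$, and one of type III on neither. These two limits thus decide when the measure is small on every sequence with bounded odds, on all alphabets.

The restriction to bounded odds cannot be deleted. The CMI is admissible by the chain rule, and it is of type I. Let a stratum of probability $\delta$ carry an almost perfect copy of a uniform variable on $2^{\lceil1/\delta\rceil}$ letters, with independence elsewhere. Then the CMI stays above $1/2$, while $\beta\le2\delta$.

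## IV. More discussions

### A. The price of removing underestimation

Let $U(\delta)$ be the triple in which $Z$ is a fair bit, $X$ copies $Z$ with error probability $\delta$, and $Y$ copies $X$ with error probability $1/4$. The action of $X$ on $Y$ does not depend on $\delta$.

**Corollary 1 (no compromise).** *For an admissible measure the following are equivalent.*

1. *It is of type I.*
2. *It discounts a rare stratum: $\mathcal C(R(\delta,1/2))\to0$ as $\delta\to0$.*
3. *It underestimates on one family: $\mathcal C(U(\delta))\to0$ as $\delta\to0$.*
4. *It tends to zero along every sequence with bounded odds in which $Z$ predicts $X$ with vanishing error probability.*

*These conditions hold if $\mathcal C$ can be estimated uniformly consistently from independent samples of three binary variables.*

The PMI, the ICMI from $X$ to $Y$, the two-way ICMI, and their regularized versions all satisfy condition 2 and violate condition 3. Hence none is admissible, and no other formula with these two features can be admissible either.

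### B. Which inferences survive approximation

Fix a response $Y$ and predictors $X_1,\dots,X_n$. For disjoint $I,J\subseteq[n]$, write $[I|J]$ for $(X_I\to Y|X_J)$. A *rule* consists of a set of such statements, its premises, and one more statement, its conclusion.

A rule is *stable* for $\mathcal C$ if the conclusion tends to zero whenever all the premises do, along every sequence of strictly positive distributions with $\Delta(X_{[n]}\to Y)$ bounded. It is *graphoid-derivable* if the conclusion follows from the premises and the trivial statements $[\emptyset|J]$ by decomposition, weak union and contraction for the source, together with intersection:

$$[I|J\cup I'],\ [I'|J\cup I]\ \Longrightarrow\ [I\cup I'|J].$$

**Theorem 2 (stable rules).** *Let $\mathcal C$ be admissible, and consider rules about a fixed response.*

*(a) If $\mathcal C$ is of type I, a rule is stable if and only if it holds for exact conditional independence in all finite distributions, zeros allowed.*

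*(b) If $\mathcal C$ is of type II or III, a rule is stable if and only if it is graphoid-derivable.*

Pearl and Paz conjectured that the graphoid rules are complete for strictly positive distributions [5]. This is false, as Studený's cyclic rules show [6]. The shortest of them is

$$[1|2],\ [2|3],\ [3|1]\ \Longrightarrow\ [2|1]. \tag{3}$$

By part (b), for a fixed response the conjecture becomes true under approximation, for every admissible measure that avoids underestimation.

**Corollary 2.** *Intersection and (3) both hold for exact conditional independence in strictly positive distributions, but there is no admissible measure for which both are stable.*

## V. Comparison of the three types with examples

The test families have the following coefficients.

| Triple | $\beta$ | $\phi$ | $\Delta$ |
|---|---|---|---|
| accurate proxy, $U(\delta)$ with $\delta\le1/2$ | $2\delta(1-\delta)$ | $1-\delta$ | $2\ln3$ |
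| rare stratum, $R(\delta,1/2)$ | $\delta/2$ | $1/2$ | $2\ln3$ |
| rare outcome, $H(\delta,1/2)$ | $\delta/2$ | $\delta/2$ | $2\ln3$ |

The distinction is also visible in data. For sex and admission given department in the 1973 Berkeley table, Ref. [1] reports $\hat{\mathcal C}_{rcmi}=0.030$. The same counts give the plug-in values $\hat{\mathcal C}_{srace}\approx0.19$ and $\Delta\approx1.05$. Both come from department A, which admitted $89$ of $108$ women and $512$ of $825$ men. The first number averages over all applicants, while the other two report the department with the largest difference.

## VI. Conclusion

At bounded odds, an admissible measure can express only one of three things: that the dependence is weak on average, that no change of the source moves the response much in any stratum, or that all odds ratios are close to one. The first kind underestimates. The other two cannot be estimated uniformly and, for a fixed response, support only the graphoid rules. We have not classified the measures within types I and II at unbounded odds, nor the stable rules in which the response varies.

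## Appendix: proofs and constructions

### A. Prototypes and elementary steps

For two distributions at total variation distance $t$, Pinsker's inequality and Lin's bound [12] give $t^2/(2\ln2)\le D_{JS}\le t$ in bits. Thus $\beta$ is equivalent to $\hat{\mathcal C}_{rcmi}$. The largest total variation distance between $p(\cdot|x,z)$ and $p(\cdot|x',z)$ lies in $[\phi/2,\phi]$, so $\phi$ is equivalent to $\hat{\mathcal C}_{srace}$.

As a function of $y$, the quantity $\ln[p(y|x,z)/p(y|x',z)]$ has oscillation at most $\Delta$, a nonnegative maximum and a nonpositive minimum. Hence

$$e^{\Delta/2}\le\max_{x,x',y,z}\frac{p(y|x,z)}{p(y|x',z)}\le e^{\Delta},\qquad e^{-\Delta}\le1+r\le e^{\Delta}. \tag{4}$$

Also $\Delta\le2\ln\frac{1+\psi}{1-\psi}$ when $\psi<1$. So $\psi$ is equivalent to $\Delta$.

Properties (A1) and (A2) are clear for all three coefficients. The numbers $\beta$ and $\phi$ are the mean and the maximum of $\|p(\cdot|x,z)-p(\cdot|z)\|_1$. For both, (R1) and (R4) follow from convexity. Rules (R2) and (R3) then follow from the triangle inequality, and (R5) from

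$$
\begin{aligned}
p(w,y|x,z)-p(w,y|z)={}&p(w|x,z)\,[p(y|x,w,z)-p(y|w,z)]\\
&+[p(w|x,z)-p(w|z)]\,p(y|w,z).
\end{aligned}
$$

The coefficient $\psi$ is symmetric in $X$ and $Y$. Dropping a source variable averages $r$. Moreover, $1+r$ for $(XW\to Y|Z)$ is the product of $1+r$ for $(W\to Y|Z)$ and for $(X\to Y|ZW)$. These facts give (A3) for $\psi$.

A *step* is one application of a rule (R1)–(R5), where exact independences may be used freely as premises. Put $\omega_0(t)=t$ and $\omega_{k+1}(t)=\max\{\omega_k(t),\omega(2\omega_k(t))\}$. If $T$ follows in at most $k$ steps from triples with $\mathcal C\le t$, then

$$\mathcal C(T)\le\omega_k(t),\qquad\text{and}\qquad\omega_k(t)\to0\ \text{ as }t\to0. \tag{5}$$

We use four operations. **All kernels below are strictly positive**, so every distribution to which a rule is applied is strictly positive.

- *Process.* Draw $W$ from $(X,Z)$. Then $W\perp Y|XZ$, so (R3) turns $(X\to Y|Z)$ into $(XW\to Y|Z)$. By (R1) we may then drop $X$. Rules (R5) and (R4) do the same for the response.
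- *Publish.* Move part of the source into the condition, by (R2).
- *Absorb.* If $X\perp W|Z$, rule (R5) turns $(X\to Y|ZW)$ into $(X\to YW|Z)$.
- *Repeat.* Let $Y_1,\dots,Y_\ell$ be independent copies of $Y$ given $(X,Z)$. Adjoin $Y_1\cdots Y_{j-1}$ to the source of $(X\to Y_j|Z)$, publish it, and apply (R5). By induction, $(X\to Y_1\cdots Y_\ell|Z)$ follows in at most $3\ell$ steps.

### B. Extracting the test triples

Let $F(\rho)=(A\to B)$ be a pair of fair signs with $\mathbb E[AB]=\rho$. The use of public messages in the next two lemmas is borrowed from secret-key agreement [13].

**Lemma 1 (extraction).** *Fix $\varepsilon>0$ and $0<\rho<1$. In a number of steps depending only on $\varepsilon$ and $\rho$:*

*(a) $F(\varepsilon/8)$ follows from any $T$ with $\beta(T)\ge\varepsilon$, and here the number of steps is an absolute constant;*

*(b) $H(\delta,\rho)$ follows from any $T$ with $\Delta(T)\ge\varepsilon$, for all sufficiently small $\delta$;*

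*(c) $R(\delta,\rho)$ follows from any $T$ with $\phi(T)\ge\varepsilon$, for all sufficiently small $\delta$.*

*The threshold for $\delta$ may depend on $T$.*

**Proof.** Take $0<\lambda<1$. From $(X,Z)$ draw a fair sign $A$ and a list $L=(X_+,X_-)$ as follows. With probability $\lambda$, put $X_A=X$ and draw the other entry afresh from $p(x|z)$. Otherwise draw both entries afresh. Drop $X$ and publish $L$.

This gives $(A\to Y|V)$ with $V=(Z,L)$. The sign $A$ is independent of $V$. Given $Z=z$, the entries of $L$ are independent with distribution $p(x|z)$. Given $(A,V)$, the response has distribution

$$P_A=\lambda\,p(\cdot|X_A,Z)+(1-\lambda)\,p(\cdot|Z).$$

Let $s=\operatorname{sgn}(P_+(Y)-P_-(Y))$, with $\operatorname{sgn}0=0$. Flipping $A$ and swapping the entries of $L$ preserves the joint distribution and flips $s$.

(a) Take $\lambda=1/2$ and absorb $V$. By Jensen's inequality,

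$$\mathbb E[As]=\tfrac14\,\mathbb E\,\|p(\cdot|X_+,Z)-p(\cdot|X_-,Z)\|_1\ge\varepsilon/4 .$$

Process the response into a sign $B$ of conditional mean $\theta s$, choosing $\theta\le1/2$ so that $\mathbb E[AB]=\varepsilon/8$. By the symmetry, $B$ is fair.

(b) Before making the list, repeat the response $\ell$ times, where $\tanh(\ell\varepsilon/4)>\rho$. By (4), the repeated triple has values $x,x',y,z$ with $p(y|x,z)/p(y|x',z)\ge e^{\ell\varepsilon/2}$. Let

$$G=\big\{Z=z,\ \{X_+,X_-\}=\{x,x'\},\ Y=y\big\}.$$

Then $\mathbb E[As|G]=|P_+(y)-P_-(y)|/(P_+(y)+P_-(y))$, evaluated on $G$. This exceeds $\rho$ when $\lambda$ is close enough to one.

Absorb $V$. From $(Y,V)$ draw a flag $E$ that equals one with probability $t(\mathbf 1_G+\eta)$. Here $\eta>0$ is so small that $\mathbb E[As|E=1]>\rho$, and $0<t<1/(1+\eta)$ is arbitrary. Draw a sign $B$ of conditional mean $\theta sE$, where $\theta=\rho/\mathbb E[As|E=1]<1$.

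The distribution of $(A,B,E)$ is invariant under flipping both signs, and $\mathbb E[AB|E]=\rho E$. It is therefore (2). Varying $t$ gives all small $\delta$.

(c) Some pair $p(\cdot|x,z)$, $p(\cdot|x',z)$ is at total variation distance at least $\varepsilon/2$. After $\ell$ repetitions, Hoeffding's inequality makes this distance at least $1-2e^{-\ell\varepsilon^2/8}$. Choose $\ell$ so that this exceeds $\rho$.

Now take $G=\{Z=z,\ \{X_+,X_-\}=\{x,x'\}\}$. Then $\mathbb E[As|G]=\frac12\|P_+-P_-\|_1>\rho$ for $\lambda$ close to one. Define $E$ and $B$ as in (b). This time $E$ is drawn from $V$ alone, so we can first adjoin it to the source and publish it. Since $A\perp V|E$, we can then absorb $V$ and process the response into $B$. The result is $(A\to B|E)$. ∎

### C. Rebuilding an arbitrary triple

For a triple whose source is a sign, write

$$p(y|x,z)=\bar P_z(y)\,(1+xf_z(y)),\qquad \tau_z=\sum_y\bar P_z(y)|f_z(y)|,$$

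where $\bar P_z$ is the midpoint of the two conditional distributions. Note that $\sum_y\bar P_zf_z=0$. The kernel in the next proof is an explicit garbling in the sense of Blackwell, of a kind familiar from differential privacy [14].

**Lemma 2 (binary source).** *Let $T$ have a binary source, with $|f_z(y)|<\rho$ everywhere. In an absolutely bounded number of steps, $T$ follows*

*(a) from $H(\delta,\rho)$, if $\max_z\tau_z<\delta\rho$;*

*(b) from $R(\delta,\rho)$, if $\sum_zp(z)\tau_z<\delta\rho$.*

**Proof.** Choose numbers $\delta_z\in(\tau_z/\rho,1)$. In case (a) take $\delta_z=\delta$. In case (b) require $\sum_zp(z)\delta_z=\delta$. This is possible because each $\tau_z<\rho$ and $\sum_zp(z)\tau_z/\rho<\delta<1$.

In case (a), adjoin an independent $Z$ to the source and publish it. In case (b), draw $Z$ from $E$ so that $p(z,E=1)=p(z)\delta_z$ and $p(z,E=0)=p(z)(1-\delta_z)$. Publish it and absorb $E$.

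Either way we reach $(A\to BE|Z)$ with $p(E=1|z)=\delta_z$. The sign $N=AB$ has conditional mean $\rho E$ given $(Z,E)$, and $A$ is fair and independent of $(Z,E,N)$.

Adjoin to the source a sign $X$ drawn from $p(x|z)$. Rename the source $(A,X)$ as $(X,W)$, where $W=AX$. The sign $W$ is independent of $(X,Z,E,N)$, so we may publish it and then absorb it. The response now determines $E$ and $b=WB=XN$.

Process the response with the kernel

$$Q_z(y|b,e)=\frac{2e}{\delta_z\rho}\,\bar P_z(y)\,(bf_z(y))_+ +\Big(1-\frac{e\tau_z}{\delta_z\rho}\Big)\,\bar P_z(y)\,\frac{1-|f_z(y)|/\rho}{1-\tau_z/\rho}.$$

The first term has total mass $e\tau_z/(\delta_z\rho)<1$, so $Q_z$ is a strictly positive probability kernel. Given $(x,z)$, the pair $(b,e)$ has distribution $p(e|z)(1+\rho exb)/2$. Averaging $Q_z$ over it gives

$$\bar P_z\,\big(|f_z|/\rho+xf_z\big)+\bar P_z\,\big(1-|f_z|/\rho\big)=p(\cdot|x,z).\qquad∎$$

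The next lemma removes all dependence on the alphabets. It uses rejection sampling with public proposals, as in Ref. [15].

**Lemma 3 (reduction to binary sources).** *For each $\Delta_0>0$ there are constants $m$, $K$ and $a_0>0$ with the following property. Every $T$ with $\Delta(T)\le\Delta_0$ follows in $m+2$ steps from $m$ triples with binary sources, each of which satisfies*

$$|f|\le\min\{1-a_0,\ K\psi(T)\},\qquad \max\tau\le K\phi(T),\qquad \mathbb E\,\tau\le K\beta(T).$$

*The maximum and the mean are taken over the strata of that triple.*

**Proof.** Put $\gamma=e^{-\Delta_0}/2$, $c=e^{-\Delta_0}/4$, $a_0=c\gamma$ and

$$a(x,y,z)=c\Big(1+\frac{r(x,y,z)}{1-\gamma}\Big).$$

By (4), $a_0\le a\le1/2$. Also $|a-c|\le|r|/2$ and $\sum_xp(x|z)a=c$. Choose $m$ with $(1-c)^m<\gamma$.

Let $(Y,Z)$ have distribution $p(y,z)$. Given $(Y,Z)$, draw $L=(X_1,\dots,X_m)$ independently from $p(x|Z)$. Given $(Y,Z,L)$, draw independent signs $A_k$, equal to $+1$ ("accept") with probability $a(X_k,Y,Z)$. Set

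$$T_k=(A_k\to Y\,|\,ZLA_1\cdots A_{k-1}).$$

Since $L\perp Y|Z$, these triples give $(LA_1\cdots A_m\to Y|Z)$ by $m$ applications of (R3).

Process the source as follows. If some proposal is accepted, output the first accepted one with probability $(1-\gamma)/(1-(1-c)^m)<1$. In all other cases output a fresh sample of $p(x|z)$. Given $(y,z)$, the rounds accept independently with probability $c$. The output therefore has distribution

$$p(x|z)\big[(1-\gamma)a/c+\gamma\big]=p(x|z)(1+r)=p(x|y,z).$$

We have recovered $T$.

Now fix a stratum of $T_k$, and let $\mu$ be the distribution of $Y$ in it. The earlier signs have likelihood in $[a_0^m,1]$, so $\mu(y)\le a_0^{-m}p(y|z)$. Write $a(y)=a(X_k,y,z)$ and $\bar a=\sum_y\mu(y)a(y)$. The two conditional distributions of $Y$ are $\mu a/\bar a$ and $\mu(1-a)/(1-\bar a)$. Hence

$$f=\frac{a(1-\bar a)-\bar a(1-a)}{a(1-\bar a)+\bar a(1-a)},\qquad \tau=\frac{\sum_y\mu\,|a-\bar a|}{2\bar a(1-\bar a)}.$$

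Each term in the denominator of $f$ lies in $[a_0/2,1/2]$. Thus $|f|\le1-a_0$ and $|f|\le|a-\bar a|/a_0\le\psi(T)/a_0$. Finally,

$$\tau\le\frac2{a_0}\sum_y\mu\,|a-c|\le a_0^{-m-1}\sum_yp(y|z)\,|r(X_k,y,z)|.$$

Since $(X_k,Z)$ has distribution $p(x,z)$, the claim holds with $K=a_0^{-m-1}$. ∎

### D. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.**

*The implications (1).* Suppose $\mathcal C(T_n)\to0$ while $\beta(T_n)\ge\varepsilon$ along a subsequence. Lemma 1(a) and (5) give $\mathcal C(F(\varepsilon/8))=0$, contradicting (A1).

For the other implication, fix $t>0$. By (A2) there is a dependent triple with $\mathcal C\le t$. Lemma 1(a) derives from it some $F(\rho_0)$ with $\rho_0>0$. Processing the response then gives $H(1/2,\rho_0/2)$.

By Lemma 3 with $\Delta_0=1$ and Lemma 2(a), every $T$ with $\Delta(T)\le1$ and $K\psi(T)<\rho_0/4$ follows in turn. The total number $k$ of steps is an absolute constant. Thus $\Delta(T_n)\to0$ implies $\limsup\mathcal C(T_n)\le\omega_k(t)$. Now let $t\to0$.

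Call a sequence *null* if $\mathcal C\to0$ along it. There are three cases.

*Case I: some null sequence has $\phi\not\to0$.* Pass to a subsequence with $\phi\ge\varepsilon$. Lemma 1(c) and (5) give

$$\lim_{\delta\to0}\mathcal C(R(\delta,\rho))=0\qquad\text{for every }0<\rho<1 .$$

Let $\Delta(T_n)\le\Delta_0$ and $\beta(T_n)\to0$. Take the constants of Lemma 3, fix $\rho\in(1-a_0,1)$, and choose $\delta_n\to0$ with $\delta_n\rho>K\beta(T_n)$. By Lemmas 2(b) and 3, for large $n$ the triple $T_n$ follows from $R(\delta_n,\rho)$ in a number of steps independent of $n$. So $T_n$ is null. Together with (1), this is type I.

*Case II: all null sequences have $\phi\to0$, but one has $\Delta\not\to0$.* Lemma 1(b) gives $\mathcal C(H(\delta,\rho))\to0$ as $\delta\to0$, for every $\rho$. Let $\Delta(T_n)\le\Delta_0$ and $\phi(T_n)\to0$. Choose $\rho$ as before, and $\delta_n\to0$ with $\delta_n\rho>K\phi(T_n)$. Lemmas 2(a) and 3 show that $T_n$ is null. This is type II.

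*Case III: all null sequences have $\Delta\to0$.* Together with (1), this is type III.

The table of Sec. V shows that the types exclude each other, and the prototypes show that all occur. Finally, a symmetric measure obeys weak union for the response. That rule turns $H(\delta,\rho)$ into $R(\delta,\rho)$, which excludes type II. ∎

**Proof of Corollary 1.** Conditions 1–3 are equivalent by Theorem 1 and the table, and 4 implies 3. Suppose $Z$ predicts $X$ with error probability $\varepsilon$, and let $X'$ be an independent copy of $X$ given $Z$. Then

$$\beta\le\mathbb E\|p(\cdot|X,Z)-p(\cdot|X',Z)\|_1\le2\Pr(X\ne X')\le4\varepsilon.$$

So 1 implies 4.

Suppose an estimator based on $\ell$ samples is always within $\varepsilon$ of $\mathcal C$ with probability at least $2/3$. The triple $R(\delta,1/2)$ is within total variation distance $\delta$ of a conditionally independent triple. If $\ell\delta<1/3$, some sample makes the estimator accurate for both, so $\mathcal C(R(\delta,1/2))\le2\varepsilon$. Uniform consistency therefore implies condition 2. ∎

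We also check the remark after the corollary. In the definitions of Ref. [1], the ICMI from $X$ to $Y$ compares $p(x)p(z)p(y|x,z)$ with $p(x)p(y,z)$. The PMI compares $p$ with $p(z)q(x|z)q(y|z)$, where $q(y|z)=\sum_xp(y|x,z)p(x)$ and $q(x|z)$ is defined symmetrically.

On $R(\delta,1/2)$, these measures and the reverse ICMI all reduce to the CMI or its regularization, so they tend to zero. On $U(\delta)$, the ICMI gives weight $1/2$ to the pairs $x\ne z$, where $p(y|x,z)$ and $p(y|z)$ stay apart. The PMI reconstruction has $q(y|z)=1/2$, while $p(Y=z|z)\to3/4$. So neither measure tends to zero on $U(\delta)$.

### E. Proofs of Theorem 2 and Corollary 2

Each $p(y|x_S)$ is an average of values $p(y|x_{[n]})$. By (4), a bound on $\Delta(X_{[n]}\to Y)$ therefore bounds $\Delta$ for every $[I|J]$. By Theorem 1, we may replace $\mathcal C$ by $\beta$, $\phi$ or $\psi$ according to its type.

Both constructions use a standard form of secret sharing [16]. Suppose labels $v_M\in\mathbb Z_q$ are indexed by some nonempty sets $M\subseteq[n]$. Split each label, independently, into uniformly random shares that sum to it, one for each $i\in M$. Let $X_i$ collect the shares given to $i$.

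Incomplete sets of shares are uniform and independent of the labels and of $Y$. Hence

$$p(y|X_S)=p\big(y\,|\,(v_M)_{M\subseteq S}\big). \tag{6}$$

If the joint distribution of the labels and $Y$ is strictly positive, so is that of $(X_{[n]},Y)$. Below, $Y$ is a sign and $h_S=\mathbb E[Y|X_S]$. We always have $|h_S|\le1/2$, so the odds are bounded.

**Proof of (a).** We use the reachability criterion of Sagiv and Walecka [17]. Let $[I|J]$ be the conclusion. Let $\mathcal D$ be the family of sets reachable from $J$ by two kinds of move: passing to a subset, and passing from $J'$ to $I'\cup J'$ for a premise $[I'|J']$.

Suppose $I\cup J\in\mathcal D$. The first kind of move cannot increase the mutual information between $X_S$ and $Y$. The second increases it by the CMI of the premise. Following a shortest path shows that the CMI of the conclusion is at most the sum of the CMIs of the premises. So the rule holds exactly in all finite distributions. It is also stable, because

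$$\beta^2/2\le(\ln2)\,\mathrm{CMI}\le\psi\beta$$

by Pinsker's inequality and $\ln(1+r)\le r$.

Suppose $I\cup J\notin\mathcal D$. Take a fair sign $\xi$, and let $\mathbb E[Y|\xi]=\xi/2$. For each $M\notin\mathcal D$, let the bit $v_M$ be a conditionally independent copy of $\xi$ with error probability $\varepsilon$. Share these labels.

By (6), $h_S=0$ for $S\in\mathcal D$. For $S\notin\mathcal D$, we have $h_S\to\xi/2$ in $L^1$ as $\varepsilon\to0$. For each premise, the sets $J'$ and $I'\cup J'$ lie both inside or both outside $\mathcal D$, so $\beta\to0$. For the conclusion, $\beta\to1/2$. The rule is thus unstable, and $\varepsilon=0$ gives an exact counterexample.

**Proof of (b).** Both $\phi$ and $\psi$ preserve intersection: compare $p(\cdot|x,w,z)$ with $p(\cdot|x',w',z)$ by way of $p(\cdot|x',w,z)$. So graphoid-derivable rules are stable.

For the converse, let $\mathcal G$ be the set of statements derivable from the premises. We construct one sequence along which $\psi\to0$ for every statement in $\mathcal G$, while $\phi$ stays bounded away from zero for every other statement.

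*Markov boundaries.* This part is standard [5]. Call $J\subseteq S$ sufficient in $S$ if $[S\setminus J|J]\in\mathcal G$. By weak union, any larger subset of $S$ is then sufficient too.

If $J_1$ and $J_2$ are sufficient, so is $S\setminus(J_1\setminus J_2)$, since it contains $J_2$. Intersection, applied to this set and $J_1$, shows that $J_1\cap J_2$ is sufficient. There is thus a smallest sufficient set $b(S)$. Moreover,

$$b(S')\subseteq S\subseteq S'\ \Longrightarrow\ b(S)=b(S'). \tag{7}$$

Indeed, $b(S')$ is sufficient in $S$ by decomposition, and $b(S)$ is sufficient in $S'$ by weak union and contraction. It follows that $[I|J]\in\mathcal G$ implies $b(I\cup J)=b(J)$, while $[I|J]\notin\mathcal G$ implies $b(I\cup J)\not\subseteq J$.

*Views.* Fix an integer $D\ge1$. Use labels $v_M\in\{0,\dots,D\}$ for all nonempty $M$, and put $v_\emptyset=0$. Our aim is to make $h_S$ uniformly close to $v_{b(S)}/(2D)$.

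A *view* is a pair $(S,w)$, where $w=(w_M)_{M\subseteq S}$ assigns labels to the subsets of $S$. Put $k=w_{b(S)}$. The *completion* $\hat w$ gives every remaining label the value $(k-1)_+$. The *cost* of the view is

$$\Phi(S,w)=2\sum_{M\subseteq S}\big(2^{nw_M}-1\big)+\mathbf 1_{\{k=0\}}.$$

The sum encodes the multiset ordering of Ref. [18]. Write $\hat w|_{S'}$ for the labels of $\hat w$ on the subsets of $S'$.

*Claim.* For every view $(S,w)$ and every $S'$, either

$$\hat w_{b(S')}\in\{k,(k-1)_+\}, \tag{8}$$

or $\Phi(S',\hat w|_{S'})<\Phi(S,w)$. For $S'=[n]$, (8) always holds.

If $b(S')\not\subseteq S$, then (8) holds by the definition of $\hat w$. If $b(S')\subseteq S$ and $b(S)\subseteq S'$, then (7) gives $b(S')=b(S\cap S')=b(S)$, and (8) holds again. These two cases cover $S'=[n]$.

In the remaining case $b(S)\not\subseteq S'$. If $k\ge1$, the new view loses the label $k$ at $b(S)$ and gains at most $2^n$ labels equal to $k-1$. The sum in $\Phi$ falls by at least

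$$(2^{nk}-1)-2^n(2^{n(k-1)}-1)=2^n-1\ge1,$$

so $\Phi$ falls. If $k=0$, the sum does not increase, and the indicator falls unless (8) holds. This proves the claim.

*The distribution.* Choose a view with probability proportional to $\eta^{\Phi}$, where $0<\eta<1$, and let $v$ be its completion. The views with $S=[n]$ make the distribution of $v$ strictly positive.

Condition on $v|_{S'}=w'$. One compatible view is $(S',w')$ itself. By the claim, any compatible view that violates (8) has at most $\eta$ times its weight. Every other compatible view has $|v_{b([n])}-v_{b(S')}|\le1$. There are finitely many views, so for small enough $\eta$,

$$\big|\mathbb E[v_{b([n])}\mid v|_{S'}]-v_{b(S')}\big|\le2$$

for all $S'$ and all values of the labels.

Set $\mathbb E[Y|v]=v_{b([n])}/(2D)$, and share the labels modulo $D+1$. By (6),

$$\big|h_S-v_{b(S)}/(2D)\big|\le1/D\qquad\text{everywhere, for all }S.$$

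If $[I|J]\in\mathcal G$, then $|h_{I\cup J}-h_J|\le2/D$, so $\psi\le4/D$. Otherwise, some configuration has $v_{b(I\cup J)}=D$ and $v_{b(J)}=0$, so $\phi\ge1/2-2/D$. Let $D\to\infty$. Since $\phi\le\psi$, every rule that is not graphoid-derivable is unstable for both coefficients. ∎

**Proof of Corollary 2.** Intersection holds for strictly positive distributions [5], but fails when $X_1=X_2=Y$ is a fair bit. By part (a) it is unstable for type I.

Rule (3) holds in all finite distributions, by the path

$$\{1\}\to\{1,3\}\to\{3\}\to\{2,3\}\to\{2\}\to\{1,2\}.$$

Its premises, together with the trivial statements, are already closed under the four graphoid rules. By part (b) it is unstable for types II and III. ∎
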